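\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1.} \textit{#2}\par\smallskip\noindent}

\begin{document}

\title{Almost Consistent Choice Is Almost Additive:\\ Bentham and Rawls on Random Utility Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
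Gonzalez and Pnevmatikos derive the Bentham and Rawls solutions from one principle: what is chosen in every scenario is also chosen before the scenario is known. We impose this principle only with high probability. Utilities are independent, with atomless laws that may depend on the agent but not on the alternative. Each agent may have any attitude to uncertainty that treats scenarios symmetrically. We prove that a neutral, almost always single-valued solution which is almost consistent over sufficiently many scenarios almost always maximizes a sum of transformed utilities. The constants do not depend on the number of agents, the laws or the attitudes. We then identify the sum for anonymous and monotone solutions in large societies with identically distributed utilities. For regular densities on a bounded interval, expected utility yields the Bentham solution, and every strict mixture of expected and worst-case utility yields an impossibility. Worst-case utility does not single out the Rawls solution. It yields the minimization of an additive poverty index with a vanishing proportion of poor.
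\end{abstract}

\textbf{Keywords}: utilitarianism, egalitarianism, consistency, quantitative social choice, poverty

\medskip
\textbf{JEL Classification}: D63, D71, D81

\section{Introduction}

Both the utilitarian sum and the egalitarian minimum have been defended by appeal to uncertainty. Harsanyi (1955) obtains the sum from expected utility, and Myerson (1981) links both criteria to the timing of social decisions. Mongin and Pivato (2015) and Zuber (2016) derive additivity, under strict monotonicity, from the agreement of ex ante and ex post evaluations. Gonzalez and Pnevmatikos (2023) put the two criteria on the same footing without assuming a social ordering. Their consistency axiom asks that an alternative selected in each scenario be selected ex ante. With four common axioms, it gives the Bentham solution when agents take expectations, and the Rawls solution when they look at the worst case.\footnote{The second statement needs the weak form of unanimity given at the end of their Section 3.3. The Rawls solution violates the strong form, since it ties the utility vectors $(0,1)$ and $(0,0)$.}

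Their proofs turn every profile into one where all agents have the same utility function. Such profiles are exceptional. It is therefore not clear that a society which is consistent on nearly all the problems it meets must resemble either Bentham or Rawls. Nor is it clear what other attitudes to uncertainty would produce.

For Arrow's theorem, the corresponding question was answered by Kalai (2002) and Mossel (2012). Closer to our subject, Filmus et al.\ (2020) and Chase et al.\ (2022) describe the Boolean functions that almost commute with a fixed Boolean operation. In our problem utilities are continuous, each agent has her own operation, and nothing is required when the scenarios disagree. The answer also differs in kind, since some approximate solutions are far from the exact one.

We draw utilities independently, from atomless laws that do not depend on the alternative, and consider neutral solutions that rarely tie. There are three main results.
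\begin{enumerate}
\item Theorem \ref{thm:add} covers any number of agents and any attitudes that are symmetric in the scenarios. If consistency over sufficiently many scenarios fails with sufficiently small probability, the solution maximizes a sum $\sum_i\psi_i(u_i(s))$ with probability at least $1-\eps$. Both thresholds depend only on $\eps$ and the number of alternatives. No anonymity, continuity or Pareto condition is used.
\item Theorem \ref{thm:ben} concerns anonymous, monotone solutions in a large society whose utilities have a common regular density. Under expected utility, the solution agrees with Bentham's with probability tending to one. Under a strict mixture of expected and worst-case utility, there is no solution. For normal utilities, Proposition \ref{prop:har} gives a weighted version of the first statement, with any number of agents and without anonymity.
\item Theorem \ref{thm:raw} treats worst-case utility under the same axioms, for any common atomless law. Up to events of vanishing probability, the solutions are those that minimize an additive poverty index whose poverty line cuts off a vanishing fraction of the population.
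\end{enumerate}
In this setting the two attitudes lead to the same way of aggregating, namely addition. They differ on who is counted: everyone, or a least advantaged class. Rawls (1971, \S16) himself describes the least advantaged as a group.

\subsection*{Illustrative example}
A city of one million inhabitants chooses between two projects. Utilities are independent and uniform on $(0,1)$. Call an inhabitant poor under a project if her utility is below $1/1000$, and select the project with fewer poor. Each project has about $1000$ poor, and the difference between the two counts has standard deviation about $45$.

Now let there be two independent scenarios, evaluated by the worst case. The ex ante count is the sum of the two counts, less the number of inhabitants who are poor in both. This last number has mean one. So a project that wins in both scenarios almost always wins ex ante. Yet the counts say almost nothing about the single worst-off inhabitant, and the rule agrees with the Rawls solution only about half of the time.

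\medskip
The main tool is Proposition \ref{prop:sep}. On a finite product, two sets are separated by an additive function exactly when no exchange of coordinates, or \emph{trade}, turns a list of points of one into a list of points of the other (Scott, 1964; Taylor and Zwicker, 1992). We prove an approximate version on arbitrary finite products of probability laws, with constants independent of the number of factors. For a fixed number of factors, this belongs to the family of removal lemmas (R\"odl and Schacht, 2009). Halfspaces admit dimension-free tests of another type under the uniform and Gaussian measures (Matulef et al., 2010). Exact derivations of additivity from consistency across \emph{populations} are due to Young (1975) for voting and to Foster and Shorrocks (1991) for poverty.

\medskip
\noindent\textbf{Structure of the article:} Section \ref{sec:pre} sets out the model and the axioms. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:con} concludes.

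\section{Preliminaries}\label{sec:pre}

\subsection{Definitions and notations}

Let $N=\{1,\dots,n\}$ be the set of agents, $S$ a set of $k\ge2$ alternatives and $\mathcal D$ a real interval. A \emph{profile} is an array $\bu=(u_i(s))\in\mathcal D^{N\times S}$, with a row for each agent and a column for each alternative. A \emph{solution} $\varphi$ maps profiles to subsets of $S$. All sets and maps are Borel. Given functions $\psi=(\psi_i)_{i\in N}$ from $\mathcal D$ to $\mathbb R$, the associated \emph{additive solution} is
\[
B_\psi(\bu)=\argmax_{s\in S}\sum_{i\in N}\psi_i(u_i(s)).
\]
The Bentham solution $B$ has $\psi_i(t)=t$. The Rawls solution is $R(\bu)=\argmax_s\min_iu_i(s)$.

A \emph{culture} is a family $(\mu_i)_{i\in N}$ of atomless probabilities on $\mathcal D$. In a \emph{random profile}, the entries are independent and $u_i(s)$ has law $\mu_i$.

An \emph{attitude} of agent $i$ is a family of symmetric functions $F_i^m:\mathcal D^m\to\mathcal D$, $m\ge2$. Given $m$ profiles, called scenarios, the \emph{ex ante profile} $F(\bu^1,\dots,\bu^m)$ has entries $F_i^m(u_i^1(s),\dots,u_i^m(s))$. Our leading examples are
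\[
F_\alpha(t_1,\dots,t_m)=(1-\alpha)\frac{t_1+\dots+t_m}{m}+\alpha\min_jt_j,\qquad 0\le\alpha\le1.
\]
For independent random profiles $\bu,\bu^1,\dots,\bu^m$, define \emph{indecision}, \emph{inconsistency} and \emph{disagreement} by
\begin{align*}
\ind(\varphi)&=\P\big(|\varphi(\bu)|\ne1\big),\\
\inc_m(\varphi)&=\sum_{a\in S}\P\big(\varphi(\bu^1)=\dots=\varphi(\bu^m)=\{a\}\ne\varphi(F(\bu^1,\dots,\bu^m))\big),\\
\dis(\varphi,\varphi')&=1-\sum_{a\in S}\P\big(\varphi(\bu)=\varphi'(\bu)=\{a\}\big).
\end{align*}
The common choice is required to be the only ex ante choice. Mere inclusion would be too weak: ex ante profiles can be atypical, and a solution could select all of $S$ on them.

We write $\|\cdot\|$ for the $L^2$ norm. A square-integrable function $f$ of independent coordinates $(x_e)$ has an orthogonal (Hoeffding) decomposition $f=\sum_Jf_J$. Here $f_J$ depends only on the coordinates in $J$ and has mean zero in each of them. The \emph{first-order part} of $f$ is $f^{(1)}=\sum_e(\E[f\mid x_e]-\E f)$. Besides textbook facts, we use three results.

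\medskip\noindent\textbf{Esseen (1968).} There is an absolute constant $c_0$ such that, for independent $Y_j$ with median $0$, all $t\in\mathbb R$ and all $\lambda>0$,
\begin{equation}\label{esseen}
\P\Big(\Big|\sum_jY_j-t\Big|\le\lambda\Big)\le c_0\Big(\sum_j\E\min(1,Y_j^2/\lambda^2)\Big)^{-1/2}.
\end{equation}
The usual statement has the symmetrized variables on the right. When $0$ is a median, symmetrizing reduces each expectation by at most a factor $2$.

\medskip\noindent\textbf{Harris (1960).} Two decreasing events determined by independent real variables are nonnegatively correlated.

\medskip\noindent\textbf{Mossel and Neeman (2015).} Fix $\rho\in(0,1)$. Consider a sequence of pairs $X,Z$ of jointly Gaussian standard vectors, of any dimensions, with cross-covariance $\rho I$, and of sets $A,H$ whose Gaussian measures tend to $1/2$. If $\P(X\in A,Z\in H)\to\frac14+\frac{\arcsin\rho}{2\pi}$, then $A$ differs from a halfspace by a set of measure tending to $0$.

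\subsection{Common axiomatic properties}

The first three axioms concern a single solution.

\medskip\noindent\textbf{\textsf{Neutrality}}: $\varphi(\tau\bu)=\tau\varphi(\bu)$ for every permutation $\tau$ of $S$, where $(\tau\bu)_i(\tau s)=u_i(s)$.

\medskip\noindent\textbf{\textsf{Anonymity}}: Permuting the rows of $\bu$ does not change $\varphi(\bu)$.

\medskip\noindent\textbf{\textsf{Monotonicity}}: If $\varphi(\bu)=\{a\}$, this remains true when entries of column $a$ are weakly raised and other entries are weakly lowered.

\medskip
The last two concern a \emph{large society}. This is a sequence $(\varphi_n)$ of solutions for $n\to\infty$ agents, with $S$ fixed and all $\mu_i$ equal to a fixed law $\mu$.

\medskip\noindent\textbf{\textsf{Decisiveness}}: $\ind(\varphi_n)\to0$.

\medskip\noindent\textbf{\textsf{$F_\alpha$-Consistency}}: When all agents have attitude $F_\alpha$, $\inc_m(\varphi_n)\to0$ for every $m\ge2$.

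\medskip
The cases $\alpha=0$ and $\alpha=1$ are probabilistic counterparts of the \textsf{Objective Expected Consistency} and \textsf{Minimum Consistency} of Gonzalez and Pnevmatikos. The other four axioms are called the \emph{common axioms}. Two sequences of solutions are \emph{equivalent} if their disagreement tends to $0$.

\section{Main results}\label{sec:main}

We first prove the separation result and deduce additivity. We then identify the additive solution for each attitude $F_\alpha$.

\subsection{A separation result}

Let $x=(x_e)_{e\in E}$ be a finite family of independent real random variables, and let $A^+,A^-\subseteq\mathbb R^E$. Take independent copies $x^1,\dots,x^m$ of $x$. A \emph{trade} is a family $\pi=(\pi_e)$ of permutations of $[m]=\{1,\dots,m\}$. It produces the vectors $(\pi x)^j=(x_e^{\pi_e(j)})_{e\in E}$, which are again independent copies of $x$. Put
\[
t_m(A^+,A^-)=\max_\pi\P\big(x^j\in A^+\text{ and }(\pi x)^j\in A^-\text{ for all }j\in[m]\big).
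\]
A function $T(x)$ is \emph{additive} if it is a sum of bounded functions of one coordinate each. Given a partition of $E$ into blocks, possibly empty, \emph{block-additive} is defined in the same way. With $\Phi(t)=\min(1,\max(0,1-t))$, let
\[
\err(T)=\P(x\in A^+,T\le0)+\P(x\in A^-,T\ge0),\qquad L(T)=\E\big[\one_{A^+}\Phi(T)+\one_{A^-}\Phi(-T)\big].
\]
Thus $\err\le L$. A \emph{randomized} additive function also depends on auxiliary variables independent of $x$, and is additive for each of their values. Fixing these values suitably does not increase $L$, and the same holds for $\err$.

A sum $\theta+\sum_b\Psi_b$ of a constant and independent centered terms is \emph{$C$-tame} if $|\theta|\le C$, $|\Psi_b|\le C$ and $\sum_b\Var\Psi_b\le C$. Along any sequence of instances in which $T$ is $C$-tame,
\begin{equation}\label{levy}
\E\big[\one_{A^\pm}(e^{\ii tT}-e^{\ii tT'})\big]\to0\text{ for every }t\quad\Longrightarrow\quad L(T')-L(T)\to0.
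\end{equation}
Indeed, the measures $\P(x\in A^\pm,T\in\cdot)$ are tight, so L\'evy's continuity theorem applies along subsequences.

The first lemma gives every sum a margin. It is an analogue, for arbitrary laws, of the low-weight approximation of Boolean threshold functions of Servedio (2007).

\begin{Lemma}\label{lem:tame}
For every $\eps>0$ there is $C$ with the following property. For any finite family of independent real variables $Y_b$ with sum $T$, there is a $C$-tame sum $T'=\theta+\sum_b\Psi_b(Y_b)$ such that
\[
\P(T>0,T'<1)+\P(T<0,T'>-1)\le\eps.
\]
In particular, $L(T')\le\err(T)+\eps$.
\end{Lemma}

\begin{proof}
Fix an integer $h$ with $c_0/\sqrt h+5/h\le\eps$. After subtracting medians, $T$ is a constant plus $\sum_bY_b$, where each $Y_b$ has median $0$. If $\sum_b\P(Y_b\ne0)\le h$, put $\lambda=0$. Otherwise choose $\lambda>0$ with $\sum_b\E\min(1,Y_b^2/\lambda^2)=h$. In both cases $\P(0<|T|\le\lambda)\le c_0/\sqrt h$, by \eqref{esseen}.

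Let $Z_b=Y_b\one_{|Y_b|>\lambda}$ and $p_b=\P(Z_b\ne0)$, so that $\sum_bp_b\le h$. Let $X$ be the centered version of $\sum_b(Y_b-Z_b)/\lambda$, with $X=0$ if $\lambda=0$. Its summands are bounded by $2$ and $\Var X\le h$. Hence $\P(|X|>h)\le1/h$.

Divide the indices greedily into at most $r=h^3+1$ groups, each of which is a singleton or has $\sum p_b\le2h^{-2}$. The probability that some group contains two nonzero $Z_b$ is at most $2/h$. If $V_g$ is the sum of the $Z_b$ in group $g$, then $T=\theta_1+\lambda X+\sum_gV_g$ for a constant $\theta_1$. Since $X$ is not independent of the $V_g$, we discretize $V_g$ together with the part $X_g$ of $X$ that comes from the same group. Let $q=rh$. Cut the real line at $0$ and, for every integer $j$ with $|j|\le q$ and $\P(\lfloor X_g\rfloor=j)>0$, at the quantiles of orders $1/q,\dots,(q-1)/q$ of the law of $V_g$ given $\lfloor X_g\rfloor=j$. This would locate $V_g$ only up to the uncertainty left in $X_g$. To remove that uncertainty, make instead the following two adjustments.

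First, for a singleton group, move its summand of $\lambda X$ into $V_g$. Then $V_g$ is independent of $X$ and of the other groups, and the bounds on $X$ still hold. Second, for a larger group, let $X_g^*$ be obtained from $X_g$ by replacing each summand with $Z_b\ne0$ by a fresh draw from its conditional law given $Z_b=0$. Let $X^*=\sum_gX_g^*$, which is independent of all the $V_g$. Write $X_b$ for the summands of $X$, and $w_b=\E(Y_b-Z_b)^2/\lambda^2$ (zero if $\lambda=0$), so that $\sum_bw_b\le h$. A replacement changes $X_b$ by at most $2\sqrt{w_b}$ in mean absolute value. Since $p_b\le 2h^{-2}$ in these groups,
\[
\E|X-X^*|\le2\sum_bp_b\sqrt{w_b}\le2\Big(h\sum_bp_b^2\Big)^{1/2}.
\]
We may form the groups with the finer bound $\sum p_b\le2h^{-4}$, taking $r=h^5+1$ and $q=rh$. All earlier bounds persist, and now $\E|X-X^*|\le3/h$. So $\P(|X-X^*|>1)\le3/h$.

With this independence, it suffices to cut the line, for each $g$, at $0$ and at the unconditional quantiles of $V_g$ of orders $1/q,\dots,(q-1)/q$. The resulting cells are points and open intervals, and each interval has $V_g$-probability at most $1/q$. Put $T^*=\theta_1+\lambda X^*+\sum_gV_g$. Replace each $V_g$ in turn by a fixed point of its cell, and call the result $\widetilde T$. Given the other terms, one replacement moves the sum across a given threshold with probability at most $1/q$. Hence the events $\{T^*>\lambda\}$ and $\{T^*<-\lambda\}$ agree with those for $\widetilde T$ outside an event of probability $2/h$.

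We have $\widetilde T=\Lambda(X^*,I)$, where $\Lambda$ is affine and $I\in\{0,1\}^{2rq}$ indicates which cells other than $\{0\}$ contain the $V_g$. Affine functions have finitely many sign patterns on the grid $\{-h-1,\dots,h+1\}\times\{0,1\}^{2rq}$. So there is an affine $\Lambda'$, with coefficients bounded in terms of $h$ alone, which is $\ge1$ at the grid points where $\Lambda>0$ and $\le-1$ at those where $\Lambda<0$. The replacement argument applies equally to the thresholds $\pm2\lambda$, and we use those. If $\widetilde T>2\lambda$, $|X|\le h$ and $|X-X^*|\le1$, then $\Lambda$ is positive at $(\lfloor X\rfloor,I)$ and $(\lceil X\rceil,I)$, so $\Lambda'(X,I)\ge1$. The negative case is symmetric.

Finally, let $I_b$ indicate the nonzero cell of its group that contains $Z_b$, or $V_g$ if the group is a singleton. Set $T'=\Lambda'(X,\sum_bI_b)$. The expected number of nonzero $I_b$ is at most $h+r$, so after centering its terms $T'$ is tame with a constant depending only on $h$. Also $\sum_bI_b=I$ unless a group contains two nonzero $Z_b$. By \eqref{esseen}, $\P(0<|T|\le3\lambda)\le3c_0/\sqrt h$. The exceptional events therefore have total probability at most $3c_0/\sqrt h+8/h\le3\eps$. Replacing $\eps$ by $\eps/3$ ends the proof.
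\end{proof}

The second lemma treats a bounded number of blocks. Its last step is a sampling argument in the spirit of Alon et al.\ (2003), carried out with the conditioning method of Raghavendra and Tan (2012).

\begin{Lemma}\label{lem:block}
For all $K$ and $\eps>0$ there are $m\ge2$ and $\delta>0$ such that, if $t_m(A^+,A^-)\le\delta$, every partition of $E$ into $K$ blocks admits a block-additive $T$ with $\err(T)\le5\eps$.
\end{Lemma}

\begin{proof}
Take independent copies $x^1,\dots,x^M$ of $x$, with $M$ large in terms of $K$ and $\eps$. Write $x_b^v$ for block $b$ of $x^v$. For $\gamma\in[M]^K$, let $x[\gamma]$ have blocks $x_b^{\gamma(b)}$, and put $G^\pm=\{\gamma:x[\gamma]\in A^\pm\}$. Call the pair $(G^+,G^-)$ separable if some function $\sum_b\ell_b(\gamma(b))$ is positive on $G^+$ and negative on $G^-$.

\step{1}{For suitable $m$ and $\delta$, the pair is separable with probability at least $1-\eps$.}
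Fix a nonseparable pair. Gordan's alternative over $\mathbb Q$ gives $\gamma_1,\dots,\gamma_m\in G^+$, $\gamma_1',\dots,\gamma_m'\in G^-$ and permutations $\pi_b$ with $\gamma_j'(b)=\gamma_{\pi_b(j)}(b)$. There are finitely many pairs, so by repeating the lists we may use one $m\ge2$ for all of them.

Let $p$ be the probability that this pair occurs. Take $m$ independent clones of each of the $KM$ independent variables $x_b^v$. By Jensen's inequality, applied once per variable, the pair occurs for every selection of clones with probability at least $p^{m^{KM}}$. Let $z^j$ have as block $b$ the $j$th clone of $x_b^{\gamma_j(b)}$. The $z^j$ are independent copies of $x$. On the above event they lie in $A^+$, and the trade that uses $\pi_b$ on block $b$ sends them into $A^-$. So $p^{m^{KM}}\le\delta$, and a union bound gives the claim for small $\delta$.

\step{2}{The separation extends beyond the sample.}
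When the pair is separable, apply Lemma \ref{lem:tame} to the variables $\ell_b(\gamma(b))$, with $\gamma$ uniform. Spread the constant among the $K$ terms and round each to the nearest multiple of $1/K$. This gives labels $q^v=(q_b^v)_b$ in a finite set $Q$, depending only on $K$ and $\eps$, such that $\sum_bq_b^{\gamma(b)}$ has error at most $\eps$ on $(G^+,G^-)$. Otherwise use arbitrary labels.

Shuffle the pairs $Y_v=(x^v,q^v)$ uniformly. They become exchangeable, and the $x^v$ remain independent. Let $e(Y_1,\dots,Y_K)\in\{0,1,2\}$ be the error of the score $\sum_bq_b^b$ at the point with blocks $x_b^b$. For large $M$ most $\gamma$ are injective, so $\E e\le4\eps$.

Let $\nu_0$ be the product of the law of $x$ and the uniform law on $Q$. Let $\nu_t$ be the conditional law of $Y_{t+1}$ given $Y_{\le t}$, and $D_t$ its expected relative entropy with respect to $\nu_0$. By convexity and exchangeability, $D_t$ is nondecreasing. By the chain rule, $\sum_{t<M}D_t\le M\log|Q|$, so $D_t\le2\log|Q|$ for $t\le M/2$. Hence $D_{t+K}-D_t=O(M^{-1/2})$ for some $t\le\sqrt M$.

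For this $t$, the expected relative entropy of the conditional law of $(Y_{t+1},\dots,Y_{t+K})$ with respect to $\nu_t^{\otimes K}$ is $\sum_{b<K}(D_{t+b}-D_t)=O(M^{-1/2})$. Since the $x^v$ are independent, mutual information satisfies
\[
(M-t)\,I(x^{t+1};Y_{\le t})\le I(x^{t+1},\dots,x^M;Y_{\le t})\le t\log|Q|.
\]
Let $\widetilde\nu$ draw $x$ from its true law and then draw the label conditionally as $\nu_t$ does. By Pinsker's inequality, $\E\int e\,d\widetilde\nu^{\otimes K}\le5\eps$ for large $M$. Fix a realization of $\widetilde\nu$ that meets this bound. Under $\widetilde\nu^{\otimes K}$ the pairs $(x_b^b,q_b^b)$ are independent, and $q_b^b$ can be generated from $x_b^b$ and an auxiliary variable. Fixing the auxiliary variables gives $T$.
\end{proof}

It remains to pass from blocks to coordinates. We begin with one block of small variance.

\begin{Lemma}\label{lem:light}
Fix $C$. Let $\Psi(x)$ be centered, with $|\Psi|\le C$ and variance $v$. There is a randomized additive $\Psi'$ such that, for each fixed $t$, the function $\Delta=e^{\ii t\Psi}-\E[e^{\ii t\Psi'}\mid x]$ satisfies
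\[
\E\Psi'^2=O(v),\qquad\E\Delta=o(v),\qquad\|\Delta^{(1)}\|=o(\sqrt v)
\]
as $v\to0$, uniformly in $\Psi$ and in the product space.
\end{Lemma}

\begin{proof}
If $v=0$, take $\Psi'=0$. Otherwise put $\eta=v^{1/8}$, and call $x_e$ \emph{exceptional} if $\E[\Psi^2\mid x_e]>\eta$. Denote this event by $H_e$, and let $p=\sum_e\P(H_e)$. Since $\sum_e\Var\E[\Psi^2\mid x_e]\le\Var(\Psi^2)\le C^2v$, Chebyshev's inequality gives $p=O(v^{3/4})$.

Let $\P^\circ$ be the law of $x$ given that no coordinate is exceptional. It is a product law, and for small $v$ we have $\E^\circ\Psi^2\le2v$ and $\E^\circ[\Psi^2\mid x_e]\le2\eta$. Let $W$ be the first-order part of $\Psi$ under $\P^\circ$. Put $\Xi=\Psi-W$ and $\sigma^2=\E^\circ W^2$.

Obtain $x^\circ$ from $x$ by replacing exceptional coordinates with fresh draws from $\P^\circ$. Let $\hat x,\tilde x$ be further independent draws from $\P^\circ$. Define
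\[
\Psi'=W(x^\circ)+\sum_e\one_{H_e}\Psi(x_e,\hat x_{-e})+\Xi(\tilde x).
\]
The first and last terms have second moment at most $2v$. The middle one has second moment at most $2v+C^2p^2$. This proves the first estimate.

\step{1}{Under $\P^\circ$, the function $\Delta^\circ=e^{\ii t\Psi}-e^{\ii tW}\E^\circ e^{\ii t\Xi}$ has mean $o(v)$ and first-order part of norm $o(\sqrt v)$.}
A sum $V$ of independent centered terms bounded by $a$ satisfies $\|V\|_4^4\le a^2\|V\|^2+3\|V\|^4$. Thus $\|V\|_4=o(v^{1/4})$ whenever $a=o(1)$ and $\|V\|^2=O(v)$. This applies to $W$. It also applies to $h^{(1)}$, where $h=e^{\ii t\Psi}-1-\ii t\Psi$, because $|h|\le t^2\Psi^2/2$. By H\"older's inequality,
\[
\|h^{(1)}\|^2\le\|h\|_{4/3}\|h^{(1)}\|_4=O(v^{3/4})\,o(v^{1/4})=o(v).
\]
Also $\|e^{\ii tW}-1-\ii tW\|=O(\|W\|_4^2)=o(\sqrt v)$. So $e^{\ii t\Psi}$ and $e^{\ii tW}$ both have first-order part $\ii tW$, up to $o(\sqrt v)$. As $\E^\circ e^{\ii t\Xi}=1+O(\sqrt v)$, the claim on the first-order part follows.

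The same estimates give $\E^\circ[We^{\ii t\Psi}]=\ii t\sigma^2+o(v)$, $\E^\circ[W^2e^{\ii t\Psi}]=\sigma^2+o(v)$ and $\E^\circ|W|^3=o(v)$. Expanding $e^{\mp\ii tW}$ to second order, we get
\[
\E^\circ e^{\ii t\Xi}=\E^\circ e^{\ii t\Psi}+t^2\sigma^2/2+o(v),\qquad\E^\circ e^{\ii tW}=1-t^2\sigma^2/2+o(v).
\]
The product of these is $\E^\circ e^{\ii t\Psi}+o(v)$, as required.

\step{2}{The exceptional coordinates do not affect the estimates.}
Let $Z$ record the positions and values of the exceptional coordinates. If there is none, $\Delta=\Delta^\circ$. Let $O$ be the event that there is exactly one. On $O$, the middle term of $\Psi'$ has the same law as $\Psi$ given $Z$, so $\E[\Delta\mid Z]=O(\sqrt v)$. There are two or more with probability at most $p^2$. Hence $\E\Delta=o(v)+O(p\sqrt v)+O(p^2)=o(v)$.

Now let $V=\sum_eV_e(x_e)$ have centered terms and norm $1$. Put $c_e=\E^\circ V_e$, so that $|c_e|\le2\|V_e\|\P(H_e)^{1/2}$. Write $V=V'+V''+c$, where
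\[
V'=\sum_e(V_e-c_e)\one_{H_e^c},\qquad V''=\sum_e(V_e-c_e)\one_{H_e},\qquad c=\sum_ec_e=O(\sqrt p).
\]
Given $Z$, the variable $V'$ is centered with variance $O(1)$. The variable $V''$ is determined by $Z$, and $\E|V''|=O(\sqrt p)$. In $\E[\Delta V]$, the event of no exceptional coordinate contributes $o(\sqrt v)$, by Step 1. The event $O$ contributes $O(p)+O(\sqrt{pv})$. The remaining event contributes $O(p)$, by Cauchy--Schwarz. The total is $o(\sqrt v)$ uniformly in $V$, which proves the last estimate.
\end{proof}

\begin{Lemma}\label{lem:transfer}
For all $C$ and $\eps>0$ there is $K$ with the following property. For any $x$ and $A^\pm$ there is a partition of $E$ into $K$ blocks such that, for every $C$-tame block-additive $T$, some additive $T'$ has $L(T')\le L(T)+\eps$.
\end{Lemma}

\begin{proof}
We let $K\to\infty$. All estimates are uniform in $x$, $A^\pm$ and $T$.

\step{1}{Choice of the partition.}
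For nonempty $J\subseteq E$, let $w(J)=\|(\one_{A^+})_J\|^2+\|(\one_{A^-})_J\|^2$, and put $\iota_e=\sum_{J\ni e}w(J)/|J|$. Then $\sum_e\iota_e=\sum_Jw(J)\le2$. Given a partition, let $d(J)$ be the number of blocks that $J$ meets, and let $e_b$ maximize $\iota_e$ in block $b$. Set
\[
\omega=\sum_{J:\,d(J)<|J|}\frac{w(J)}{d(J)},\qquad r_b=\sum_{e\in b\setminus\{e_b\}}\iota_e.
\]
Assign the coordinates to blocks independently and uniformly. If $d(J)<\min(|J|,D)$, then two of the first $\min(|J|,D)$ elements of $J$ share a block. So $\E\omega\le2(1/D+D^2/K)$ for every integer $D\ge1$. Moreover $r_b^2\le\sum\iota_e\iota_{e'}$, the sum being over ordered pairs of distinct elements of $b$. So $\E\sum_br_b^2\le4/K$. We can therefore fix a partition with $\omega=O(K^{-1/3})$ and $\max_br_b=O(K^{-1/2})$.

\step{2}{Replacement of the blocks.}
Write $T=\theta+\sum_b\Psi_b$ and $v_b=\Var\Psi_b$. Call $b$ heavy if $v_b>K^{-1/12}$, and light otherwise. For a light block, take $\Psi_b'$ from Lemma \ref{lem:light}. For a heavy block, let $\Psi_b'$ be $\Psi_b$ evaluated at $x_{e_b}$ and at fresh copies of the other coordinates. Use independent auxiliary variables in different blocks, and put $T'=\theta+\sum_b\Psi_b'$.

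Fix $t$ and $f=\one_{A^\pm}$. Let $g_b=e^{\ii t\Psi_b}$, $g_b'=\E[e^{\ii t\Psi_b'}\mid x]$ and $\Delta_b=g_b-g_b'$. With $G_b=\prod_{c<b}g_c'\prod_{c>b}g_c$,
\[
\E\big[f(e^{\ii tT}-e^{\ii tT'})\big]=e^{\ii t\theta}\sum_b\E[f\Delta_bG_b].
\]
Both $g_b$ and $g_b'$ have modulus at most $1$ and lie within $O(\sqrt{v_b})$ of $1$ in $L^2$. Hence the components of $G_b$ that meet exactly $d$ blocks have total squared norm at most $O(1)^d/d!$. For a centered function $h$ of block $b$, Cauchy--Schwarz then gives
\begin{equation}\label{cs}
|\E[fhG_b]|\le O(\|h\|)\Big(\sum_{J:\,h_{J\cap b}\ne0}\frac{w(J)}{d(J)^2}\Big)^{1/2}.
\end{equation}
Split $\Delta_b$ into its mean, its first-order part and the rest.
\begin{itemize}
\item The means are $0$ for heavy blocks and $o(v_b)$ for light ones. They contribute $o(1)$.
\item The rest involves only sets with $|J\cap b|\ge2$. By \eqref{cs} and Cauchy--Schwarz over $b$, it contributes $O(\sqrt\omega)$.
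\item In the same way, the first-order parts of the light blocks contribute $O\big((\sum_{b\text{ light}}\|\Delta_b^{(1)}\|^2)^{1/2}\big)=o(1)$.
\item For a heavy block, $g_b'=\E[g_b\mid x_{e_b}]$, so $\Delta_b^{(1)}$ does not involve $e_b$. The sum in \eqref{cs} is then at most $r_b+\omega$. There are at most $CK^{1/12}$ heavy blocks, so they contribute $O(K^{1/12-1/6})$.
\end{itemize}
By \eqref{levy}, $L(T')\le L(T)+\eps$ once $K$ is large. It remains to fix the auxiliary variables.
\end{proof}

\begin{Proposition}\label{prop:sep}
For every $\eps>0$ there are $m\ge2$ and $\delta>0$, depending only on $\eps$, such that $t_m(A^+,A^-)\le\delta$ implies $\err(T)\le\eps$ for some additive $T$.
\end{Proposition}

\begin{proof}
Take $C$ from Lemma \ref{lem:tame}, then $K$ and the partition from Lemma \ref{lem:transfer}, then $m$ and $\delta$ from Lemma \ref{lem:block}. This order is possible because $C$ does not depend on $K$. We obtain in turn a block-additive function with error at most $5\eps$, a tame one with $L\le6\eps$, and an additive one with $L\le7\eps$. Replace $\eps$ by $\eps/7$.
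\end{proof}

\subsection{Axiomatic foundation of additive solutions}

\begin{Theorem}\label{thm:add}
For all $k\ge2$ and $\eps>0$ there are $m\ge2$ and $\delta>0$ such that the following holds for every number of agents, every culture and all attitudes. If $\varphi$ satisfies \textsf{Neutrality}, $\ind(\varphi)\le\delta$ and $\inc_m(\varphi)\le\delta$, then $\dis(\varphi,B_\psi)\le\eps$ for some bounded functions $\psi_i$.

Under \textsf{Monotonicity}, the $\psi_i$ can be taken nondecreasing. Under \textsf{Anonymity}, if the $\mu_i$ coincide, they can be taken equal. The two refinements can be combined.
\end{Theorem}

\begin{proof}
Fix $a\ne b$, and let $A^+=\{\varphi=\{a\}\}$ and $A^-=\{\varphi=\{b\}\}$. The coordinates are the entries of the profile. Attitudes are symmetric, so a trade does not change the ex ante profile. The choice at that profile cannot be both $\{a\}$ and $\{b\}$. Hence $t_m(A^+,A^-)\le2\inc_m(\varphi)$. Proposition \ref{prop:sep} gives $T=\sum_{i,s}T_{is}(u_i(s))$ with $\err(T)$ as small as we wish, for $m$ and $\delta$ depending only on the desired error.

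\step{1}{For $\psi_i=T_{ia}-T_{ib}$, we have $\dis(\varphi,B_\psi)\le\ind(\varphi)+k!\err(T)$.}
For $s\ne s'$, the terms from columns other than $s,s'$ cancel in the following expression, which leaves
\[
\sum_{\tau s=a,\ \tau s'=b}T(\tau\bu)-\sum_{\tau s=b,\ \tau s'=a}T(\tau\bu)=(k-2)!\sum_i\big(\psi_i(u_i(s))-\psi_i(u_i(s'))\big).
\]
Outside an event of probability $k!\err(T)$, the function $T$ errs at none of the profiles $\tau\bu$. If moreover $\varphi(\bu)=\{s\}$, then \textsf{Neutrality} makes the left side positive for every $s'$.

\step{2}{Under \textsf{Monotonicity}, replacing each $\psi_i$ by its nondecreasing rearrangement with respect to $\mu_i$ does not increase the disagreement.}
Make the replacement in one entry $(i,s)$ at a time, conditionally on the other entries. The values of that entry for which $\varphi=\{s\}$ form an upper interval. Those for which the additive rule selects $\{s\}$ form a set $\{\psi_i>c\}$. Rearrangement turns this set into an upper interval of the same measure, which maximizes the measure of the intersection. For the other alternatives, argue with lower intervals.

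\step{3}{Under \textsf{Anonymity} and a common law $\mu$, we may take $T_{is}$ independent of $i$.}
Let $\eta>0$ and suppose $\err(T)\le\eta$. We show that such a function with error at most $3\eta$ exists when $n\ge n_0(\eta,k)$. For $n<n_0$ it suffices to start from an error $\eta/n_0!$ and to sum $T$ over all permutations of the rows.

By Lemma \ref{lem:tame}, we may suppose that $T=\theta+\sum_{i,s}\Psi_{is}(u_i(s))$ is $C(\eta)$-tame with $L(T)\le2\eta$. Let $v_i=\sum_s\Var\Psi_{is}$. Fix $t$ and $f=\one_{A^\pm}$. Put $g_{is}=e^{\ii t\Psi_{is}}$ and $g_i=\prod_sg_{is}$, regarded as a function of one row. The form $\Gamma(h_1,\dots,h_n)=\E[f\prod_ih_i(u_i)]$ is multilinear and symmetric. In the decomposition of $f$ by rows, symmetry gives $\sum_{J\ni1}\|f_J\|^2/|J|\le1/n$. As in \eqref{cs}, it follows that
\begin{equation}\label{low}
|\Gamma(h_1,\dots,h_n)|=O(n^{-1/2})\|h_1\|\|h_2\|
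\end{equation}
whenever $\E h_1=0$ and $h_3,\dots,h_n$ have modulus at most $1$ and total variance $O(1)$.

First evaluate the terms of the $O(n^{1/4})$ rows with $v_i>n^{-1/4}$ at fresh copies. This replaces $g_i$ by $\E g_i$ in those rows, and changes $\Gamma$ by $O(n^{-1/4})$. Absorb these terms into a random constant, and set $\Psi_{is}=0$ in those rows. Now $\sum_i\|g_i-1\|^2=O(1)$ and $\sum_i|\E g_i-1|^2=O(n^{-1/4})$.

Let $\bar g=\frac1n\sum_ig_i$ and $g_i^r=\bar g+r(g_i-\bar g)$ for $r\in[0,1]$. By symmetry,
\[
\frac{d}{dr}\Gamma(g_1^r,\dots,g_n^r)=-\frac rn\sum_{i<j}\Gamma\big(g_i-g_j,\,g_i-g_j,\,(g_l^r)_{l\ne i,j}\big).
\]
By \eqref{low}, each summand has modulus at most $|\E(g_i-g_j)|^2+O(n^{-1/2})\|g_i-g_j\|^2$. So replacing all the $g_i$ by $\bar g$ changes $\Gamma$ by $O(n^{-1/4})$.

Next let $\tilde g=\prod_s(\frac1n\sum_ig_{is})$. When the products in $\bar g$ and $\tilde g$ are expanded around $1$, the constant and linear terms agree. Independence of the columns then gives $\|\bar g-\tilde g\|=O(1/n)$ and $\E(\bar g-\tilde g)=O(n^{-5/4})$. By \eqref{low}, replacing $\bar g$ by $\tilde g$ in all rows again costs $O(n^{-1/4})$.

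By \eqref{levy}, $L$ therefore changes by $o(1)$ when each entry $u_i(s)$ is scored by $\Psi_{js}$, with an independent uniform label $j\in N$ for each entry. Finally, divide $\mathcal D$ into cells of $\mu$-measure at most $n^{-3}$, and attach the labels to pairs (cell, column) instead. Two entries of a column share a cell with probability at most $k/n$, so $L$ again changes by $o(1)$. Fixing the labels and the random constant proves the claim.

\medskip
Apply Step 3 where relevant, then Step 1, then Step 2 where relevant. The last two steps preserve equality of the functions across agents.
\end{proof}

\begin{Remark}
The freedom in $\psi$ is needed. If the $\psi_i$ are continuous and strictly increasing, then $B_\psi$ is exactly consistent for the attitudes $F_i^m(t_1,\dots,t_m)=\psi_i^{-1}\big(\frac1m\sum_j\psi_i(t_j)\big)$.
\end{Remark}

By a diagonal argument, a large society that satisfies the common axioms and \textsf{$F_\alpha$-Consistency} is equivalent to a sequence $(B_{\psi_n})$, where $\psi_n$ is one bounded nondecreasing function used for all agents. We usually omit the index $n$.

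\subsection{Axiomatic characterization of Bentham solution}

Fix $a\ne b$, and put $D(\bu)=\sum_i(\psi_i(u_i(a))-\psi_i(u_i(b)))$. Let $x,y$ be independent random profiles. Obtain $x',y'$ by redrawing each pair $(x_i(s),y_i(s))$, for $s\in\{a,b\}$, from its conditional law given $F_i^2(x_i(s),y_i(s))$. Then $(x',y')$ has the same law and the same ex ante profile as $(x,y)$.

\begin{Lemma}\label{lem:pair}
Along any sequence of cultures and solutions with $\inc_2(\varphi)\to0$ and $\dis(\varphi,B_\psi)\to0$,
\[
\P\big(D(x)>0,\ D(y)>0,\ D(x')<0,\ D(y')<0\big)\to0.
\]
\end{Lemma}

\begin{proof}
Suppose that this probability exceeds $5\eta>0$ along a subsequence. The scores $\sum_i\psi_i(u_i(s))$ are i.i.d.\ over $s$ and $\ind(B_\psi)\to0$, so their largest atom tends to $0$. Choose thresholds $c$ such that a score is at most $c$ with probability tending to $\eta$.

With probability at least $\eta-o(1)$, the displayed event holds and, in all four profiles, the higher of the scores of $a$ and $b$ exceeds $c$. Independently, all other scores are at most $c$ with probability tending to $\eta^{2k-4}$. So with probability bounded away from $0$, $B_\psi$ selects $\{a\}$ at $x,y$ and $\{b\}$ at $x',y'$. The same then holds for $\varphi$, although for $\varphi$ this event has probability at most $2\inc_2(\varphi)$.
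\end{proof}

Call $\mu$ \emph{regular} if $\mathcal D$ is bounded and $\mu$ has a bounded density that is continuous and positive in the interior of $\mathcal D$.

\begin{Theorem}\label{thm:ben}
Let $\mu$ be regular. The Bentham solution satisfies the common axioms and \textsf{$F_0$-Consistency}, and every large society that satisfies them is equivalent to it. For $0<\alpha<1$, no large society satisfies the common axioms and \textsf{$F_\alpha$-Consistency}.
\end{Theorem}

\begin{proof}
The properties of $B$ are immediate. Let $\alpha\in[0,1)$, and consider a large society that satisfies the axioms, with equivalent sequence $B_\psi$. It suffices to show that $\alpha=0$ and that every subsequence has a further subsequence equivalent to $B$. We pass to subsequences freely.

Let $X,Y,X',Y'\in\mathcal D^2$ be the entries of one agent in columns $a,b$ of $x,y,x',y'$. Put $\xi(X)=\psi(X_a)-\psi(X_b)$, a symmetric random variable. Since $\P(D=0)\to0$, we have $n\P(\xi\ne0)\to\infty$. So we can rescale $\psi$ to have $n\E\min(1,\xi^2)=1$. Let $\zeta_1,\dots,\zeta_n$ be the agents' independent copies of $(\xi(X),\xi(Y),-\xi(X'),-\xi(Y'))$. Lemma \ref{lem:pair} says that
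\begin{equation}\label{orth}
\P\Big(\sum_i\zeta_i\in(0,\infty)^4\Big)\to0.
\end{equation}

\step{1}{There is a compact positive operator $\mathcal Q$ on $L^2(\mu^2)$ with $\E[v(X)v(X')]=\langle v,\mathcal Qv\rangle$.}
With $p=(1+\alpha)/2<1$, an ex ante utility is $Z_a=p\min(X_a,Y_a)+(1-p)\max(X_a,Y_a)$. Given $X_a=t$, it is a piecewise linear function of $Y_a$ with slope at least $1-p$. So it has a density $\kappa(z\mid t)$ bounded by a constant $c$. Let $g$ be the density of $Z_a$. The operator $\mathcal Pv=\E[v(X_a)\mid Z_a]$ has squared Hilbert--Schmidt norm
\[
\iint\frac{\kappa(z\mid t)^2}{g(z)}\,\mu(dt)\,dz\le c\,|\mathcal D|.
\]
Take $\mathcal Q=\mathcal P^*\mathcal P\otimes\mathcal P^*\mathcal P$. By symmetry of $F_\alpha$, the same formula holds for $(X,Y')$, $(Y,X')$ and $(Y,Y')$.

\step{2}{For every $\eta>0$, we have $n\P(|\xi|>\eta)\to0$.}
For each $\eta>0$, the functions $\sqrt n\,\one_{|\xi|>\eta}$ are bounded in $L^2$ and converge weakly to $0$. By Step 1, and by independence within $(X,Y)$ and within $(X',Y')$, two coordinates of $\zeta_1$ both exceed $\eta$ in absolute value with probability $o(1/n)$.

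Suppose that $n\P(|\xi|>\eta_0)\ge c_1>0$, with $\eta_0<1$. Condition on the event that no coordinate of any $\zeta_i$ is below $-1$. This event has probability at least $(1-4/n)^n$. Then cap all coordinates at $1$, which can only lower the sums. The resulting vectors are i.i.d.\ and bounded, with means and second moments $O(1/n)$. Along a subsequence, their sum converges to an infinitely divisible law whose L\'evy measure is the vague limit, away from $0$, of $n$ times their law.

By the previous paragraph, this measure charges the segment $[\eta_0,1]$ of each of the four axes. The support of an infinitely divisible law is stable under adding points in the support of its L\'evy measure. It therefore meets $(0,\infty)^4$, which contradicts \eqref{orth}.

\step{3}{We have $\alpha=0$, and $B_\psi$ is equivalent to $B$.}
Let $v_n$ be $\sqrt n$ times $\xi$ clipped to $[-1,1]$. It is a centered unit vector of $L^2(\mu^2)$. Let $v$ be a weak limit. By compactness, $\langle v_n,\mathcal Qv_n\rangle\to\rho=\langle v,\mathcal Qv\rangle\ge0$. Moreover,
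\begin{equation}\label{gap}
\E\big(v(X)+v(Y)-v(X')-v(Y')\big)^2=4\|v\|^2-8\rho.
\end{equation}
By Step 2 and Lindeberg's theorem, $\sum_i\zeta_i$ converges to a centered Gaussian vector whose covariance has eigenvalues $1$, $1$, $1+2\rho$ and $1-2\rho$. By \eqref{orth} this vector is degenerate, so $\rho=1/2$. Then \eqref{gap} forces $\|v\|=1$. Hence $v_n\to v$ in norm, and $v(X)+v(Y)$ is almost surely a function of $(Z_a,Z_b)$.

The function $v$ is locally integrable in the interior of $\mathcal D^2$. On $\{X_a<Y_a\}$, moving $(X_a,Y_a)$ in the direction $(1-p,-p)$ preserves $Z_a$. In the sense of distributions,
\[
(1-p)\,\partial_av(X)=p\,\partial_av(Y)\quad\text{on }\{X_a<Y_a\}.
\]
On each product $\{X_a<t\}\times\{Y_a>t\}$, both sides must be constant. Varying $t$ shows that $\partial_av$ is a single constant $\lambda$, and that $(1-p)\lambda=p\lambda$. As $v$ is antisymmetric, $v(X)=\lambda(X_a-X_b)$. Since $\|v\|=1$ and $\psi$ is nondecreasing, $\lambda>0$. Thus $p=1/2$, that is, $\alpha=0$.

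Finally, $D(\bu)-\lambda n^{-1/2}\sum_i(u_i(a)-u_i(b))\to0$ in probability, and the second term has a nondegenerate normal limit. So $B_\psi$ and $B$ rank $a$ and $b$ alike with probability tending to $1$. By symmetry this holds for all pairs.
\end{proof}

For normal utilities, neither anonymity nor a large population is needed. This gives a stable form of Harsanyi's weighted utilitarianism.

\begin{Proposition}\label{prop:har}
For all $k\ge2$ and $\eps>0$ there are $m$ and $\delta>0$ such that the following holds for every $n$. Let $\mathcal D=\mathbb R$, let each $\mu_i$ be a nondegenerate normal law, and let all attitudes be $F_0$. If $\varphi$ satisfies \textsf{Neutrality} and \textsf{Monotonicity}, and $\ind(\varphi)$, $\inc_2(\varphi)$ and $\inc_m(\varphi)$ are at most $\delta$, then $\dis(\varphi,B_\psi)\le\eps$ for some $\psi_i(t)=\lambda_it$ with $\lambda_i\ge0$.
\end{Proposition}

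\begin{proof}
Otherwise, Theorem \ref{thm:add} gives a sequence of counterexamples to which Lemma \ref{lem:pair} applies. Let $X,Y$ now be the standardized columns $a,b$ of $x,y$, and let $Z=(X+Y)/\sqrt2$. Put $p_\pm=\P(\pm D(x)>0,\pm D(y)>0\mid Z)$. Then $\E p_\pm\to1/4$, and $\E[p_+p_-]\to0$ by the lemma. So $\E|p_+-p_-|\to1/2$.

Let $h(Z)\in\{-1,1\}$ be the sign of $p_+-p_-$, with ties broken by the sign of $Z_1(a)-Z_1(b)$. Exchanging $a$ and $b$ shows that $\E h=0$. Moreover,
\[
\E[h\operatorname{sign}D(x)]=\tfrac12\E\big[h\,(\operatorname{sign}D(x)+\operatorname{sign}D(y))\big]=\E|p_+-p_-|+o(1)\to\tfrac12.
\]
Hence $\P(D(x)>0,h=1)\to3/8$. This is the value in the theorem of Mossel and Neeman for $\rho=1/\sqrt2$. So $\{D>0\}$ is asymptotically a halfspace, and an affine $T$ separates $\{\varphi=\{a\}\}$ from $\{\varphi=\{b\}\}$ with error $o(1)$. Step 1 of Theorem \ref{thm:add} gives affine $\psi_i$. Step 2 replaces their slopes by their absolute values, since normal laws are symmetric. The disagreement tends to $0$, a contradiction.
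\end{proof}

\subsection{Axiomatic characterization of poverty solutions}

A \emph{poverty solution} is a sequence $(B_{\psi_n})$ satisfying \textsf{Decisiveness}, in which $\psi_n$ is common to all agents, nondecreasing, and constant above a poverty line $z_n$ with $\mu((-\infty,z_n])\to0$. If that constant is taken to be $0$, the solution minimizes the total deprivation $\sum_i|\psi_n(u_i(s))|$ of the poor.

\begin{Theorem}\label{thm:raw}
Let $\mu$ be atomless. Every poverty solution satisfies the common axioms and \textsf{$F_1$-Consistency}. Every large society that satisfies these axioms is equivalent to a poverty solution.
\end{Theorem}

\begin{proof}
We proceed in three steps.

\step{1}{Poverty solutions satisfy the axioms.}
Only consistency needs proof. Normalize $\psi$ to vanish above the line, and let $\beta=\mu(\psi\ne0)\to0$. \textsf{Decisiveness} gives $n\beta\to\infty$. Choose $h_n\to\infty$ with $h_n<n\beta$ and $\beta h_n\to0$. Rescale $\psi$ so that $n\E\min(1,\psi^2)=h_n$.

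Given $m$ scenarios, the ex ante score of $s$ is $\Sigma_s-\sum_iH_{is}$, where
\[
\Sigma_s=\sum_{i,j}\psi(u_i^j(s)),\qquad H_{is}=\sum_j\psi(u_i^j(s))-\min_j\psi(u_i^j(s)).
\]
We have $|H_{is}|\le\sum_j|\psi(u_i^j(s))|$, and $H_{is}=0$ unless two of these terms are nonzero. Hence $n\E\min(1,H_{is}^2)\le m^3\beta h_n\to0$. The variables $H_{ia}-H_{is}$ are symmetric and independent over $i$. By truncation and Chebyshev's inequality, their sum tends to $0$ in probability.

On the other hand, $\P(|\Sigma_a-\Sigma_s|\le1)\to0$ by \eqref{esseen}. If $a$ is the sole winner in every scenario, then $\Sigma_a>\Sigma_s$ for all $s\ne a$. So $a$ is the sole winner ex ante, outside an event of vanishing probability.

\medskip
For the converse, consider a large society that satisfies the axioms, with equivalent sequence $B_\psi$. The quantile function of $\mu$ is increasing and commutes with minima, so we may assume $\mu$ uniform on $(0,1)$. For $\eta\in(0,1/2)$, call an entry \emph{low} if it is at most $\eta$, and \emph{high} otherwise. To \emph{redraw} a high entry is to replace it by a fresh uniform draw from $(\eta,1)$.

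\step{2}{For fixed $\eta$, redrawing all high entries changes $B_\psi$ with probability $o(1)$.}
Let $\ell=\lfloor\eta n/4\rfloor$, and let $x,y$ be independent random profiles. With probability tending to $1$, every column has $\ell$ positions that are high in $x$ and low in $y$, and $\ell$ positions of the opposite kind. In that case, redraw in each column the $x$-entries at the first $\ell$ positions of the first kind, and the $y$-entries at the first $\ell$ of the second kind. Otherwise do nothing. The new pair $(x',y')$ has the same law and the same entrywise minimum as $(x,y)$. So for $a\ne b$,
\[
\P\big(B_\psi(x)=B_\psi(y)=\{a\},\ B_\psi(x')=B_\psi(y')=\{b\}\big)\to0.
\]
Condition on a pattern of low entries for which the redrawing takes place. The pairs $(x,x')$ and $(y,y')$ are then independent. Since $B_\psi$ ignores the order within each column, the probability $q$ that $B_\psi(x)=\{a\}$ and $B_\psi(x')=\{b\}$ depends only on the numbers of low entries in the columns of $x$. The displayed probability is therefore $(\E q)^2+o(1)$, and $\E q\to0$.

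Thus redrawing $\ell$ high entries per column, chosen from the pattern alone, changes $B_\psi$ with probability $o(1)$. A bounded number of such rounds covers all high entries.

\step{3}{The function $\psi$ can be capped at a vanishing quantile.}
Step 2 remains true for some sequence $\eta=\eta_n\to0$ with $n\eta\to\infty$. Let $\mathcal L$ record the positions and values of the low entries. A profile and its redrawn version are i.i.d.\ given $\mathcal L$. Hence there is an $\mathcal L$-measurable alternative $a^*$ with $\P(B_\psi(\bu)=\{a^*\})\to1$.

Put $z=\sqrt\eta$, $\psi^-=\min(\psi,\psi(z))$ and $\psi^+=\psi-\psi^-$. Both functions are nondecreasing. For $s\ne a^*$, let $D^\pm=\sum_i(\psi^\pm(u_i(a^*))-\psi^\pm(u_i(s)))$. Given $\mathcal L$, the high entries are independent. Harris's inequality, with the order reversed in column $s$, gives
\[
\P(D^-\le0\mid\mathcal L)\,\P(D^+\le0\mid\mathcal L)\le\P(D^-+D^+\le0\mid\mathcal L).
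\]
The right side tends to $0$ in probability. It remains to bound the second factor from below.

Let $N_s$ be the number of low entries in column $s$. Given $\mathcal L$, the $\psi^+$-score of that column is a sum of i.i.d.\ terms, one for each entry above $z$. Their number is binomial with parameters $n-N_s$ and $(1-z)/(1-\eta)$. When the first parameter is at least $n/2$, changing it by one changes this law by at most its largest atom, $O((nz)^{-1/2})$, in total variation. The $N_s$ differ by $O(\sqrt{n\eta})$ in probability. So the conditional laws of the $\psi^+$-scores differ by $O(\sqrt{\eta/z})=o(1)$ in probability.

These scores are conditionally independent, so $\P(D^+\le0\mid\mathcal L)\ge1/3$ with probability tending to $1$. Therefore $\P(B_{\psi^-}(\bu)=\{a^*\})\to1$. Thus $B_{\psi^-}$ is an equivalent poverty solution, with poverty line $z$.
\end{proof}

\begin{Remark}
The Rawls solution satisfies the axioms of Theorem \ref{thm:raw}, so it is equivalent to a poverty solution. Other poverty solutions are far from it. Take $\mu$ uniform and minimize the number of agents below $n^{-1/2}$. The $k$ counts are all asymptotic to $\sqrt n$ and tie with vanishing probability. Given the counts, the variables $n\min_iu_i(s)$ are asymptotically i.i.d.\ exponential. This poverty solution therefore agrees with $R$ with probability tending to $1/k$, as a random choice would.
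\end{Remark}

\subsection{Independence of the axioms}

None of the five axioms can be removed from the characterization in Theorem \ref{thm:ben}. Each solution below satisfies the other four and is not equivalent to $B$. For the dictator and for the last row, nonequivalence follows from the central limit theorem.

\begin{center}
\begin{tabular}{l|l}
Axiom removed & Solution\\ \hline
\textsf{Decisiveness} & always $S$\\
\textsf{Neutrality} & always $\{a\}$, for a fixed $a$\\
\textsf{Anonymity} & $\argmax_su_1(s)$\\
\textsf{Monotonicity} & $B_\psi$ with $\psi(t)=-t$\\
\textsf{$F_0$-Consistency} & $B_\psi$ with $\psi(t)=e^t$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}

On independent random profiles, approximate consistency forces a neutral and decisive solution to be approximately additive, whatever the agents' symmetric attitudes to uncertainty. In a large society satisfying the common axioms, the attitude determines what is added. For regular densities, the characterization of the Bentham solution survives rare violations of consistency, and no strict mixture of the two attitudes admits a solution. The characterization of the Rawls solution does not survive. What remains of it is exclusive concern for a least advantaged class, within which deprivations are added up.

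The results have three limitations. Utilities are independent across agents and alternatives. The conclusions describe typical profiles only. Finally, the number of scenarios in Theorem \ref{thm:add} depends on the desired accuracy, and the proof gives no practical values of $m$ and $\delta$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. \emph{J. Comput. System Sci.} 67.

Chase, G., Filmus, Y., Minzer, D., Mossel, E. and Saurabh, N. (2022). Approximate polymorphisms. \emph{STOC}; arXiv:2106.00093.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9.

Filmus, Y., Lifshitz, N., Minzer, D. and Mossel, E. (2020). AND testing and robust judgement aggregation. \emph{STOC}.

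Foster, J. and Shorrocks, A. (1991). Subgroup consistent poverty indices. \emph{Econometrica} 59.

Gonzalez, S. and Pnevmatikos, N. (2023). A story of consistency: bridging the gap between Bentham and Rawls foundations. arXiv:2303.07488.

Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.

Harsanyi, J. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{J. Polit. Econ.} 63.

Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \emph{Adv. Appl. Math.} 29.

Matulef, K., O'Donnell, R., Rubinfeld, R. and Servedio, R. (2010). Testing halfspaces. \emph{SIAM J. Comput.} 39.

Mongin, P. and Pivato, M. (2015). Ranking multidimensional alternatives and uncertain prospects. \emph{J. Econ. Theory} 157.

Mossel, E. (2012). A quantitative Arrow theorem. \emph{Probab. Theory Related Fields} 154.

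Mossel, E. and Neeman, J. (2015). Robust optimality of Gaussian noise stability. \emph{J. Eur. Math. Soc.} 17.

Myerson, R. (1981). Utilitarianism, egalitarianism, and the timing effect in social choice problems. \emph{Econometrica} 49.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

Rawls, J. (1971). \emph{A Theory of Justice}. Harvard University Press.

R\"odl, V. and Schacht, M. (2009). Generalizations of the removal lemma. \emph{Combinatorica} 29.

Scott, D. (1964). Measurement structures and linear inequalities. \emph{J. Math. Psych.} 1.

Servedio, R. (2007). Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity} 16.

Taylor, A. and Zwicker, W. (1992). A characterization of weighted voting. \emph{Proc. Amer. Math. Soc.} 115.

Young, H. P. (1975). Social choice scoring functions. \emph{SIAM J. Appl. Math.} 28.

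Zuber, S. (2016). Harsanyi's theorem without the sure-thing principle. \emph{J. Math. Econ.} 63.
\par}

\end{document}
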